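\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\newcommand{\CM}{\mathrm{CM}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Cov}{Cov}

\title{Inter-exceedance times of extreme events with dependent magnitudes and waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme events may cluster in time because their magnitudes are serially dependent or because the waiting times between events are heavy-tailed. When both mechanisms act, the inter-exceedance times are known to approach a mixture of a point mass at zero and a Mittag-Leffler distribution, provided the waiting times are i.i.d.\ and independent of the magnitudes. We remove both independence assumptions. Under a joint version of Leadbetter's mixing condition, we give a necessary and sufficient condition for this limit. The mixture turns out to be extremal: every other limit is larger in the Laplace transform order. For strongly mixing sequences we compute all limits in terms of four cluster durations. In the independent model we also determine the rate of convergence in the modified Cram\'er-von Mises distance. For clustered exceedances and stable waiting times it is the power $3/2$ of the exceedance probability, with an explicit constant.
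\end{abstract}

\section{Introduction}

The damage done by storms and other extreme events depends on how quickly they follow each other. In the peaks-over-threshold approach, one studies this through the \emph{inter-exceedance time} (IET), the time from one event above a high threshold to the next. For independent events separated by waiting times with finite mean, the IETs are asymptotically exponential (Shanthikumar and Sumita, 1983).

Two departures from this situation produce temporal clustering. Serial dependence of the magnitudes adds a point mass at zero to the limit (Ferro and Segers, 2003). Waiting times with infinite mean turn the exponential distribution into a Mittag-Leffler distribution (Hees et al., 2021). Mathieu et al.\ (2023) prove that the two effects can be superposed, and they fit the resulting mixture to winter cyclones. Their theorem requires i.i.d.\ waiting times that are independent of all magnitudes. They point out that this independence is debatable in their application, and they study the rate of convergence only by simulation.

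Dependence between magnitudes and infinite-mean waiting times has been treated in two other settings. For i.i.d.\ pairs, see Anderson (1987), Basrak and \v{S}poljari\'c (2016) and the complete solution of Hees and Scheffler (2018). There are no clusters of exceedances in that case. In infinite ergodic theory, Rechberger and Zweim\"uller (2020) and Bansard-Tresse (2024, 2025) relate return times to hitting times for pointwise dual ergodic maps. They obtain sufficient conditions for Mittag-Leffler limits, with an atom at periodic points, and Bansard-Tresse (2024) finds other limits at the preimages of a neutral fixed point.

Our aim is to decide exactly when the mixture is the correct limit for a jointly stationary sequence of magnitudes and waiting times. We use a mixing condition that reduces to that of Mathieu et al.\ (2023) in their setting. We show that their conclusion holds if and only if the waiting times next to a typical exceedance are negligible. If they are not, the IETs become strictly larger in the Laplace transform order, whatever the form of the dependence. To our knowledge, neither the equivalence nor the inequality has been obtained before for serially dependent sequences.

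Section~\ref{sec:model} contains these results and a formula for the general limit. Section~\ref{sec:rate} gives the convergence rate in the independent model, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Asymptotic models for inter-exceedance times under dependence}
\label{sec:model}

Let $(X_i,W_i)_{i\in\mathbb Z}$ be strictly stationary. Here $X_i$ is the magnitude of the $i$-th event and $W_i\ge0$ is the waiting time preceding it. Let $x_R$ be the right endpoint of the distribution of $X_0$, and suppose that $p=p(u):=\PP(X_0>u)\to0$ as $u\uparrow x_R$. Unspecified limits refer to $u\uparrow x_R$. We write $\PP_u$ and $\E_u$ for probability and expectation given $X_0>u$, and put
\begin{gather*}
M_j=\max\{X_1,\dots,X_j\},\qquad S_j=W_1+\dots+W_j,\qquad S_j^-=W_0+\dots+W_{-j+1},\\
\tau=\min\{i\ge1\mid X_i>u\},\qquad \tau^-=\min\{i\ge1\mid X_{-i}>u\}.
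\end{gather*}
By Poincar\'e recurrence, $\tau$ and $\tau^-$ are finite $\PP_u$-almost surely. The IET is $T(u)=S_\tau$, always considered under $\PP_u$.

\subsection*{Background}

The Mittag-Leffler distribution $\mathrm{ML}(\beta,\sigma)$, with $\beta\in(0,1]$ and $\sigma>0$, has Laplace transform $1/(1+(\sigma s)^\beta)$. For $\theta\in(0,1]$, consider its mixture with the Dirac measure $\varepsilon_0$ and the Laplace transform of this mixture,
\[
\PP_{\beta,\theta}=(1-\theta)\,\varepsilon_0+\theta\,\mathrm{ML}(\beta,\theta^{-1/\beta}),\qquad
L_{\beta,\theta}(s)=1-\theta+\frac{\theta^2}{\theta+s^\beta}.
\]
Suppose that $(X_i)$ satisfies the condition $D(u_n)$ of Leadbetter (1983) and has extremal index $\theta$. Suppose also that $(W_i)$ is i.i.d.\ and independent of $(X_i)$, and that $S_n/b(n)$ converges to the law with Laplace transform $\exp(-s^\beta)$, $\beta<1$. Theorem~3 of Mathieu et al.\ (2023) then states that $T(u)/b(1/p)\cd\PP_{\beta,\theta}$. Their Theorem~2 is the counterpart for finite means, where $\beta=1$.

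\subsection*{A necessary and sufficient condition}

Of the two sequences taken separately, we only require an extremal index and a stable limit.

\begin{condition}\label{con:marg}
There are $\theta,\beta\in(0,1]$ and constants $b_u>0$ such that, for all $s,t>0$,
\[
\PP(M_{\lfloor t/p\rfloor}\le u)\to e^{-\theta t}\qquad\text{and}\qquad
\E\exp(-sS_{\lfloor t/p\rfloor}/b_u)\to e^{-ts^\beta}.
\]
\end{condition}

By monotonicity, $\lfloor t/p\rfloor$ may be replaced by any integers asymptotic to $t/p$. A \emph{test variable} with parameter $s$ on a finite set $I\subset\mathbb Z$ is a random variable
\[
\exp\Big(-\frac{s}{b_u}\sum_{i\in I'}W_i\Big)\,\mathbf 1\{X_i\le u\text{ for all }i\in I''\},\qquad I',I''\subset I.
\]

\begin{condition}\label{con:mix}
We say that $D^*$ holds if $\sup|\Cov(Z,Z')|\to0$ for all $s,s',\eta,K>0$. The supremum is over all $l$, all test variables $Z$ with parameter $s$ on $[1,l]$, and all test variables $Z'$ with parameter $s'$ on $[l+\eta/p,K/p]$.

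We say that $\Delta^*$ holds if the same is true when $Z$ and $Z'$ range over all measurable $[0,1]$-valued functions of the pairs $(\mathbf 1\{X_i>u\},W_i)$ on these two index sets.
\end{condition}

These are joint versions of $D(u_n)$ and of the condition $\Delta(u_n)$ of Hsing et al.\ (1988). Anderson and Turkman (1991) use a related condition for sums and maxima of one sequence. Strong mixing of $(X_i,W_i)$, at any rate, implies $\Delta^*$, and $\Delta^*$ implies $D^*$. Neither condition restricts the dependence at short lags.

From now on $h=\lfloor\delta/p\rfloor$, where $\delta>0$ is small.

\begin{condition}\label{con:sep}
For every $\epsilon>0$,
\[
\lim_{\delta\downarrow0}\,\limsup_{u\uparrow x_R}\,\PP_u\big(S_{\tau\wedge h}+S^-_{\tau^-\wedge h}>\epsilon b_u\big)=0.
\]
\end{condition}

For $s>0$, put $f(t)=\exp(-st/b_u)$ and $L_u(s)=\E_uf(T(u))$. We measure a violation of Condition~\ref{con:sep} by
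\[
\chi_{u,\delta}(s)=\E_u\big[2-f(S_{\tau\wedge h})-f(S^-_{\tau^-\wedge h})\big],\qquad
\chi(s)=\lim_{\delta\downarrow0}\,\limsup_{u\uparrow x_R}\,\chi_{u,\delta}(s).
\]
The limit exists because $\chi_{u,\delta}(s)$ is nondecreasing in $\delta$. For each $s>0$, Condition~\ref{con:sep} is equivalent to $\chi(s)=0$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{con:marg} and $D^*$. For every $s>0$,
\begin{equation}\label{eq:order}
\limsup_{u\uparrow x_R}L_u(s)\le L_{\beta,\theta}(s),
\end{equation}
and there is a constant $\kappa>0$, depending only on $s$, $\beta$ and $\theta$, such that
\begin{equation}\label{eq:two}
\kappa\,\chi(s)\le\limsup_{u\uparrow x_R}\big(L_{\beta,\theta}(s)-L_u(s)\big)\le2\,\chi(s).
\end{equation}
In particular, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $T(u)/b_u\cd\PP_{\beta,\theta}$ as $u\uparrow x_R$;
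\item[(ii)] $L_u(s)\to L_{\beta,\theta}(s)$ for a single $s>0$;
\item[(iii)] Condition~\ref{con:sep} holds.
\end{enumerate}
\end{theorem}

Letting $s\to\infty$ in \eqref{eq:order} shows that no limit can have more mass at zero than $1-\theta$.

\begin{remark}
Theorem~\ref{thm:main} contains Theorems~2 and~3 of Mathieu et al.\ (2023). In their setting, Condition~\ref{con:marg} holds with $b_u=1/p$ and $b_u=b(1/p)$, respectively. The exponential factors of $Z$ and $Z'$ are independent of each other and of $(X_i)$, so $D^*$ follows from $D(u_n)$. Finally, $\PP_u(S_h+S_h^->\epsilon b_u)=\PP(S_{2h}>\epsilon b_u)$, which gives Condition~\ref{con:sep}.

As usual, $D(u_n)$ is understood here for thresholds with $np(u_n)\to\nu$, for every $\nu>0$. This covers arbitrary $u$: for $n=\lfloor\nu/p(u)\rfloor$, the exceedances of $u$ and of $u_n$ among $n$ observations coincide with probability tending to one.
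\end{remark}

The criterion simplifies in two common situations.

\begin{corollary}\label{cor}
Assume Condition~\ref{con:marg} and $D^*$.
\begin{enumerate}
\item[(a)] Let $(W_i)$ be i.i.d., not necessarily independent of $(X_i)$, and put $n=\lfloor1/p\rfloor$. Then $T(u)/b_u\cd\PP_{\beta,\theta}$ if and only if the sum and the maximum are asymptotically independent, in the sense that
\begin{equation}\label{eq:ind}
\E\big[e^{-sS_n/b_u};\,M_n\le u\big]\to e^{-s^\beta-\theta}\qquad\text{for all }s>0.
\end{equation}
Whether or not this holds, if $\beta<1$, every subsequential limit $T^*$ of $T(u)/b_u$ satisfies $\PP(T^*>t)\sim t^{-\beta}/\Gamma(1-\beta)$ as $t\to\infty$.
\item[(b)] Let $(X_i,W_i)$ be $r$-dependent. Then $T(u)/b_u\cd\PP_{\beta,\theta}$ if and only if $\PP_u(W_j>\epsilon b_u)\to0$ for all $\epsilon>0$ and $|j|\le r$.
\end{enumerate}
\end{corollary}

\subsection*{The general limit distribution}

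We next describe the limit when Condition~\ref{con:sep} may fail. Along a given sequence of thresholds $u\uparrow x_R$, we write $\Lim y_{u,\delta}=y$ if $\lim_{\delta\downarrow0}\limsup_u|y_{u,\delta}-y|=0$.

\begin{definition}\label{def:reg}
A sequence of thresholds is \emph{regular} if there are $[0,\infty]$-valued random variables $Y_0,Y_+,Y_-,H$ such that, for all $s>0$,
\begin{align*}
c&:=\Lim\E_u[f(T(u));\,\tau\le h]=(1-\theta)\,\E e^{-sY_0},\\
a_+&:=\Lim\E_u[f(S_h);\,\tau>h]=\theta\,\E e^{-sY_+},\\
a_-&:=\Lim\E_u[f(S_h^-);\,\tau^->h]=\theta\,\E e^{-sY_-},\\
k&:=\Lim\E_u[f(S_h^-+S_h);\,\tau>h]=\theta\,\E e^{-sH}.
\end{align*}
\end{definition}

In units of $b_u$, the variable $Y_0$ is an IET within a cluster. The variables $Y_-$ and $Y_+$ are the delays just before the first and just after the last exceedance of a cluster, and $H$ is the duration of the cluster including both delays.

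\begin{theorem}\label{thm:limit}
Assume Condition~\ref{con:marg} and $\Delta^*$. Every sequence of thresholds has a regular subsequence. Along any regular sequence, $T(u)/b_u$ converges in distribution on $[0,\infty]$ to a variable $T^*$ with
\begin{equation}\label{eq:limit}
\E e^{-sT^*}=(1-\theta)\,\E e^{-sY_0}+\frac{\theta^2\,\E e^{-sY_+}\,\E e^{-sY_-}}{s^\beta+\theta\,\E e^{-sH}},\qquad s>0.
\end{equation}
\end{theorem}

If all four durations vanish, \eqref{eq:limit} equals $L_{\beta,\theta}(s)$. For i.i.d.\ pairs we have $\theta=1$, $Y_+=0$ and $Y_-\overset{d}{=}H$, and \eqref{eq:limit} agrees with Theorem~4.1(a) of Hees and Scheffler (2018).

\begin{remark}\label{rem:ex}
Let $(W_i)$ be i.i.d.\ with the Pareto tail
\begin{equation}\label{eq:pareto}
\PP(W_1>t)=\min\{1,\,t^{-\beta}/\Gamma(1-\beta)\},\qquad\beta<1,
\end{equation}
so that $b_u=p^{-1/\beta}$. Each of the following choices of magnitudes is $1$-dependent with $\theta=1/2$.

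For $X_i=\max\{1/W_i,1/W_{i+1}\}$, Corollary~\ref{cor}(b) gives the limit $\PP_{\beta,1/2}$, although the magnitudes are functions of the waiting times.

For $X_i=\max\{W_i,W_{i+1}\}$, a cluster consists of two exceedances separated by one waiting time larger than $u$. Hence $Y_\pm=0$, while $Y_0$ and $H$ have the tail $\min\{1,2t^{-\beta}/\Gamma(1-\beta)\}$. If $\ell(s)$ denotes their Laplace transform, \eqref{eq:limit} becomes $\ell(s)/2+1/(4s^\beta+2\ell(s))$. This tends to zero as $s\to\infty$. The limit therefore has no atom at zero, although the extremal index is $1/2$.
\end{remark}

\section{Convergence rate}
\label{sec:rate}

We now return to the independent model. Mathieu et al.\ (2023) fit it by minimising a modified Cram\'er-von Mises distance. Let $F^*$ be the c.d.f.\ of $\mathrm{ML}(\beta,(\theta p)^{-1/\beta})$, let $F=1-\theta+\theta F^*$ on $[0,\infty)$, and let $\tilde F_u$ be the c.d.f.\ of $T(u)+1$. Their distance between the true and the approximating distribution is
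\[
\CM(u)=\frac1{\theta^2}\int_0^\infty\big(\max\{\tilde F_u(t),1-\theta\}-F(t)\big)^2\,\mathrm dF^*(t).
\]
In their Remark~6 they report simulations that suggest a rate between linear and quadratic. We determine the rate under second-order assumptions on both sequences.

\begin{condition}\label{con:rate}
The sequence $(W_i)$ is i.i.d.\ and independent of $(X_i)$. For some $\beta,\rho\in(0,1)$ and $\gamma\in\mathbb R$,
\begin{equation}\label{eq:W}
\E e^{-zW_1}=1-z^\beta+\gamma z^{\beta(1+\rho)}+o(|z|^{\beta(1+\rho)})\qquad\text{as }z\to0,\ \operatorname{Re}z\ge0.
\end{equation}
For some $\theta\in(0,1]$ and some summable sequence $(d_j)_{j\ge0}$,
\begin{equation}\label{eq:X}
\sup_{j\ge0}\big|\PP_u(\tau>j)-\theta(1-\theta p)^j-d_j\big|=O(p).
\end{equation}
\end{condition}

Here $d_j=\lim_u\PP_u(\tau>j)-\theta$ decreases from $d_0=1-\theta$ to zero. Thus $\mu:=\sum_{j\ge0}d_j$ is positive exactly when $\theta<1$.

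\begin{theorem}\label{thm:rate}
Assume Condition~\ref{con:rate}.
\begin{enumerate}
\item[(a)] If $\rho>3/4$, then
\[
\frac{\CM(u)}{p^{3/2}}\to\frac43\Big(\mu\,\frac{\sin\pi\beta}{\pi\beta}\Big)^{3/2}.
\]
\item[(b)] If $\rho\le3/4$ and $\gamma\ne0$, then $\CM(u)$ is of exact order $p^{2\rho}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:rate}
Assumption \eqref{eq:X} holds, with $\mu=1-\theta$, for the max-autoregressive processes simulated by Mathieu et al.\ (2023). It also holds for $r$-dependent magnitudes if $\PP_u(\tau>j)$ converges with error $O(p)$ for $j\le r$, where $\theta=\lim_u\PP_u(\tau>r)>0$.

Stable and Mittag-Leffler waiting times satisfy \eqref{eq:W} with $\gamma=0$ for every $\rho<1$. For $\theta<1$, the exponent is then exactly $3/2$. For the Pareto law \eqref{eq:pareto} and $\theta<1$, the exponent is $3/2$ if $\beta\le4/7$ and $2(1-\beta)/\beta$ if $\beta\ge4/7$. It drops below one for $\beta>2/3$.
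\end{remark}

\section{Conclusion}
\label{sec:concl}

The mixed Mittag-Leffler model for IETs does not need independence of magnitudes and waiting times. Under joint mixing, it is the correct limit precisely when long waiting times stay away from typical exceedances. For i.i.d.\ waiting times, dependence on the magnitudes leaves the upper tail of the limit unchanged, but it can remove the point mass at zero. A fitted point mass should therefore be read as one minus the extremal index only after the waiting times adjacent to exceedances have been examined.

Our results concern a single IET. We have not treated the joint law of successive IETs, or convergence rates when the two sequences are dependent.

\appendix
\section{Supplementary Material: Proofs}

We express $L_u(s)$ as the probability of a pattern in a random word, using van Dantzig's method of collective marks (see Runnenburg, 1965). The trimming of blocks follows Leadbetter (1983). The key point is Step~2 in Section~\ref{sec:proofmain}, which compares the word with a two-state Markov chain. Condition~\ref{con:marg} is assumed throughout Sections~\ref{sec:words} to~\ref{sec:proofcor}.

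\subsection{Words and blocks}
\label{sec:words}

\begin{lemma}\label{lem:reg}
Every sequence of thresholds has a regular subsequence.
\end{lemma}

\begin{proof}
Splitting according to the last exceedance gives the standard relation
\[
\PP(M_j>u)=p\sum_{i=0}^{j-1}\PP_u(\tau>i)
\]
between hitting and return times (Haydn et al., 2005). The summands decrease in $i$, so difference quotients in Condition~\ref{con:marg} yield $\PP_u(\tau>h)\to\theta e^{-\theta\delta}$. By stationarity,
\begin{equation}\label{eq:rev}
(\tau,S_\tau)\text{ and }(\tau^-,S^-_{\tau^-})\text{ have the same law under }\PP_u.
\end{equation}
The four expectations in Definition~\ref{def:reg} are Laplace transforms of sub-probability measures on the compact space $[0,\infty]$. Choose a subsequence of thresholds along which these measures converge weakly for every $\delta=2^{-j}$. Then choose a subsequence of $j$ along which their limits converge weakly. The final limits have masses $1-\theta$, $\theta$, $\theta$ and $\theta$. Each of the four expectations is monotone in $\delta$, so the convergence extends to all $\delta\downarrow0$.
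\end{proof}

Fix $s>0$. Let $(U_i)$ be i.i.d.\ standard exponential variables, independent of the \emph{data} $(X_i,W_i)_{i\in\mathbb Z}$. At index $i$, write the letter $B$ if $U_i<sW_i/b_u$, and then the letter $A$ if $X_i>u$. Reading an interval of indices from left to right gives its \emph{word}. Given the data, a set $I$ carries no $B$ with probability $f(\sum_{i\in I}W_i)$. Consequently,
\begin{equation}\label{eq:next}
L_u(s)=\PP_u(\text{the letter following the $A$ at index $0$ is an $A$}).
\end{equation}
Divide $\mathbb Z$ into the \emph{blocks} $J_j=\{jh+1,\dots,(j+1)h\}$. The \emph{type} of a block is empty, pure $A$, pure $B$ or mixed, according to the letters in its word.

\begin{lemma}\label{lem:ind}
Fix $\delta>0$ and $n\in\mathbb N$, and assume $D^*$.
\begin{enumerate}
\item[(a)] If $V_j$ is an event determined by the type of $J_j$, then
\[
\PP(V_0\cap\dots\cap V_n)-\PP(V_0)\cdots\PP(V_n)\to0.
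\]
Under $\Delta^*$, the same holds for events determined by the words of the blocks.
\item[(b)] If $Z$ is a test variable with a fixed parameter $s'$ on $J_1\cup\dots\cup J_n$ or on $J_{-n}\cup\dots\cup J_{-1}$, then $\Cov(Z,\mathbf 1\{J_0\text{ is mixed}\})\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete $\lceil\eta/p\rceil$ indices at both ends of a block. By Condition~\ref{con:marg}, this changes its word with probability at most $2\eta(\theta+s^\beta)+o(1)$. Since $\eta$ is arbitrarily small, it suffices to prove (a) with all blocks trimmed and (b) with $J_0$ trimmed.

The indicator of a type is a linear combination of $1$ and the indicators of ``no $A$'', ``no $B$'' and ``no letter''. Given the data, different blocks are independent, and the conditional expectations of these indicators are test variables with parameter $s$. This proves (b). A product of such test variables on disjoint sets is again a test variable, so $n$ applications of $D^*$ prove the first part of (a). For the second part, apply $\Delta^*$ in the same way to the conditional probabilities of the $V_j$ given the data.
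\end{proof}

For the word of one block, let $n_{AA}$ be the expected number of adjacent pairs $AA$. Let $\pi_+$ and $\pi_-$ be the probabilities that it ends with $A$ and that it begins with $A$, respectively. Let $\pi_0$, $\pi_A$ and $v$ be the probabilities that it is pure $A$, contains an $A$, and is empty. It is mixed with probability $\pi_{\rm mix}=\pi_A-\pi_0$. Along a regular sequence we define the nonnegative numbers
\[
m_0=1-\theta-c,\qquad m_\pm=\theta-a_\pm,\qquad m=\theta-k.
\]

\begin{lemma}\label{lem:rates}
Along a regular sequence,
\begin{equation}\label{eq:rates}
\Lim\ \delta^{-1}\,(n_{AA},\ \pi_+,\ \pi_-,\ \pi_0,\ \pi_A,\ 1-v)=(c,\ a_+,\ a_-,\ k,\ \theta,\ s^\beta+k).
\end{equation}
Moreover, $\chi_0:=\Lim\chi_{u,\delta}(s)=2m_0+m_++m_-$, and
\begin{equation}\label{eq:m}
m_\pm\le m\le m_0+m_++m_-,\qquad m\le s^\beta.
\end{equation}
\end{lemma}

\begin{proof}
Summing over the position $i$ of the relevant letter $A$, we obtain
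\begin{align*}
n_{AA}&=p\sum_{i=1}^h\E_u[f(T(u));\tau\le h-i],&
\pi_+&=p\sum_{i=1}^h\E_u[f(S_{h-i});\tau>h-i],\\
\pi_-&=p\sum_{i=1}^h\E_u[f(S_i^-);\tau^->i-1],&
\pi_0&=p\sum_{i=1}^h\E_u[f(S_i^-+S_{h-i});\tau>h-i].
\end{align*}
Fix $\eta\in(0,1/2)$. If $\min\{i-1,h-i\}\ge\eta\delta/p$, each summand lies between the values that the corresponding expectation in Definition~\ref{def:reg} takes at $\eta\delta$ and at $\delta$. The other indices form a fraction $2\eta+o(1)$ of the block, and $hp\to\delta$. Since $\eta$ is arbitrary, this gives the first four limits. The last two follow from $\pi_A\to1-e^{-\theta\delta}$ and from
\[
1-v=\PP(\text{some $B$ in }J_0)+\pi_0=1-e^{-\delta s^\beta}+\pi_0+o(1).
\]
By \eqref{eq:rev}, $\chi_0=2-2c-a_+-a_-=2m_0+m_++m_-$.

The inequalities $\pi_0\le\pi_\pm$ and $\pi_A\le1-v$ give $m_\pm\le m$ and $m\le s^\beta$. A mixed word ends with $B$, or begins with $B$, or has a $B$ between two successive letters $A$. Hence
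\[
\pi_{\rm mix}\le(\pi_A-\pi_+)+(\pi_A-\pi_-)+hp\,\E_u[1-f(T(u));\tau\le h].
\]
Dividing by $\delta$ and passing to the limit gives $m\le m_++m_-+m_0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:limit}}
\label{sec:proofmain}

We work along a regular sequence until the end of Step~3, and write $G_u=L_{\beta,\theta}(s)-L_u(s)$.

\medskip\noindent\emph{Step 1: counting pairs $AA$.}
By \eqref{eq:next}, the expected number of letters $A$ in $J_0$ whose successor is an $A$ equals
\begin{equation}\label{eq:block}
hp\,L_u(s)=n_{AA}+\sum_{j\ge1}\PP(C_j).
\end{equation}
Here $C_j$ is the event that $J_0$ ends with $A$, the blocks $J_1,\dots,J_{j-1}$ are empty, and $J_j$ begins with $A$. The $C_j$ are disjoint, so
\[
\sum_{j>n}\PP(C_j)\le\PP(M_{nh}\le u)\to e^{-\theta\delta n}.
\]
Likewise, $\sum_{j>n}\pi_A^2v^{j-1}\le v^n\le e^{-\theta\delta n}+o(1)$. For fixed $\delta$ we may therefore apply Lemma~\ref{lem:ind}(a) term by term.

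Under $\Delta^*$, the sum in \eqref{eq:block} is $\pi_+\pi_-/(1-v)+o(1)$. Divide \eqref{eq:block} by $\delta$ and use \eqref{eq:rates}. Since $L_u(s)$ does not depend on $\delta$, we get
\[
L_u(s)\to c+\frac{a_+a_-}{s^\beta+k}.
\]
Convergence of Laplace transforms for all $s>0$ implies weak convergence on $[0,\infty]$. Together with Lemma~\ref{lem:reg}, this proves Theorem~\ref{thm:limit}.

Under $D^*$, we use that ``ends with $A$'' and ``begins with $A$'' both lie between the events ``is pure $A$'' and ``contains an $A$''. Up to $o(1)$, the sum in \eqref{eq:block} thus lies between $\pi_0^2/(1-v)$ and $\pi_A^2/(1-v)$. Hence
\[
c+\frac{k^2}{s^\beta+k}\le\liminf L_u(s)\le\limsup L_u(s)\le c+\frac{\theta^2}{s^\beta+k}.
\]
Put $\lambda=\theta+s^\beta$. By \eqref{eq:m}, $s^\beta+k=\lambda-m\in[\theta,\lambda]$, and it follows that
\begin{equation}\label{eq:sand}
\begin{aligned}
\limsup G_u&\le m_0+\frac{\theta^2-k^2}{\lambda}\le m_0+2m,\\
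\liminf G_u&\ge m_0-\frac{\theta^2m}{\lambda(\lambda-m)}\ge m_0-m.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: counting changes of letter.}
We show that
\begin{equation}\label{eq:key}
\liminf G_u\ge\kappa_1m
\end{equation}
for some $\kappa_1>0$ depending only on $s$, $\beta$ and $\theta$.

A \emph{change} is an adjacent pair $AB$ or $BA$. Let $N$ be the number of changes in the word of $J_1\cup\dots\cup J_n$. The numbers of pairs $AB$ and $BA$ differ by at most one, so \eqref{eq:next} gives
\begin{equation}\label{eq:N}
\E N\le2nhp\,(1-L_u(s))+1.
\end{equation}

Define a chain on $\{A,B\}$ that starts in $B$ and reads $J_1,\dots,J_n$ in turn. It jumps whenever the current block contains the letter opposite to its state. After a nonempty block, its state is a letter occurring in that block. The states after the nonempty blocks therefore form a subsequence of the word. If the chain makes $Q$ jumps, this subsequence has at least $Q-1$ changes.

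By the \emph{neighbours} of a block we mean the nearest nonempty blocks on its two sides within $J_1,\dots,J_n$. Call a mixed block \emph{exceptional} in either of two cases:
\begin{itemize}
\item it contains an $A$ before a $B$, its left neighbour is pure $B$, and its right neighbour is pure $A$;
\item the same holds with $A$ and $B$ interchanged.
\end{itemize}
In the first case, the subsequence reads $B,A,A$ on the three blocks. Taking the two letters $A,B$ from the middle block instead gives $B,A,B,A$, which has two more changes. The second case is symmetric. These replacements do not interfere with each other, because the letters taken from pure blocks stay the same. Deleting letters from a word never increases its number of changes. Thus, if there are $N'$ exceptional blocks,
\begin{equation}\label{eq:count}
N\ge Q-1+2N'.
\end{equation}

The number $Q$ depends only on the types of the blocks. By Lemma~\ref{lem:ind}(a), $\E Q$ converges to the expected number of jumps in $n$ steps of a Markov chain with jump probabilities $\alpha=1-e^{-\theta\delta}$ from $B$ and $\alpha'=1-e^{-\delta s^\beta}$ from $A$. Therefore
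\begin{equation}\label{eq:Q}
\lim_{n\to\infty}\lim_u\frac{\E Q}{n}=\frac{2\alpha\alpha'}{\alpha+\alpha'}.
\end{equation}

It remains to show that a fixed proportion of the mixed blocks is exceptional. Condition $D^*$ gives no information on the order of the letters inside a block, so we use the randomness of the $U_i$. Choose integer powers of two $\eta\le1\le K$, and then $\epsilon,R>0$, such that
\begin{equation}\label{eq:const}
\theta\eta+e^{1-\eta\epsilon^{-\beta}}+e^{-\theta K}+2KR^{-\beta}\le\tfrac14.
\end{equation}
These constants depend only on $\beta$ and $\theta$. Let $\delta\le\eta$ be an integer power of two. Call a block \emph{good} if the following hold on each of its two sides:
\begin{enumerate}
\item the nearest $\eta/\delta$ blocks contain no exceedance;
\item their waiting times sum to at least $\epsilon b_u$;
\item the nearest $K/\delta$ blocks contain an exceedance;
\item their waiting times sum to at most $Rb_u$.
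\end{enumerate}
For $S\ge0$ we have
\[
\mathbf 1\{S<\epsilon b_u\}\le e^{1-S/(\epsilon b_u)},\qquad \mathbf 1\{S>Rb_u\}\le2\big(1-e^{-S/(Rb_u)}\big).
\]
Hence the indicator of each failure is bounded by an affine function of a test variable. By Condition~\ref{con:marg}, the limiting means of these four bounds are at most the four terms in \eqref{eq:const}. Lemma~\ref{lem:ind}(b), applied on both sides, gives
\[
\PP(J_j\text{ is mixed and good})\ge\pi_{\rm mix}/2-o(1).
\]

Let $K/\delta<j\le n-K/\delta$. Condition on the data and on $(U_i)_{i\in J_j}$, and suppose that $J_j$ is mixed and good. If it contains an $A$ before a $B$, it is exceptional as soon as the nearest $\eta/\delta$ blocks on the left contain a $B$ and the nearest $K/\delta$ blocks on the right contain none. This has conditional probability at least
\[
2\kappa_1:=(1-e^{-s\epsilon})\,e^{-sR}.
\]
Otherwise $J_j$ contains a $B$ before an $A$, and the same bound holds with left and right interchanged. Thus $\E N'\ge(n-2K/\delta)\,\kappa_1\pi_{\rm mix}-o(1)$.

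Combine this with \eqref{eq:N}, \eqref{eq:count} and \eqref{eq:Q}. Taking the lower limit in $u$, dividing by $2n$ and letting $n\to\infty$ gives
\[
\delta\,\liminf_u\,(1-L_u(s))\ge\frac{\alpha\alpha'}{\alpha+\alpha'}+\kappa_1\liminf_u\pi_{\rm mix}.
\]
Now divide by $\delta$ and let $\delta\downarrow0$. The first term on the right tends to $\theta s^\beta/(\theta+s^\beta)=1-L_{\beta,\theta}(s)$. The second tends to $\kappa_1m$ by \eqref{eq:rates}. This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 3: combining the bounds.}
Lemma~\ref{lem:rates} gives $m_0+2m\le2\chi_0$ and $\chi_0\le2(m_0-m)+4m$. With $\kappa=(2+4/\kappa_1)^{-1}$, \eqref{eq:sand} and \eqref{eq:key} imply
\begin{equation}\label{eq:final}
\kappa\chi_0\le\liminf G_u\le\limsup G_u\le2\chi_0
\end{equation}
along every regular sequence.

We always have $0\le\chi_0\le\chi(s)$. By Lemma~\ref{lem:reg}, \eqref{eq:final} therefore yields \eqref{eq:order} and the upper bound in \eqref{eq:two}. For the lower bound, choose $u_j\uparrow x_R$ with $\chi_{u_j,1/j}(s)\ge\chi(s)-1/j$. By monotonicity in $\delta$, a regular subsequence of $(u_j)$ has $\chi_0=\chi(s)$, and \eqref{eq:final} applies.

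Finally, (iii) implies (i) by \eqref{eq:order}, \eqref{eq:two} and the continuity theorem for Laplace transforms. Clearly (i) implies (ii). By \eqref{eq:two}, (ii) forces $\chi(s)=0$, which is (iii).\qed

\subsection{Proof of Corollary~\ref{cor}}
\label{sec:proofcor}

By Step~3 above, Condition~\ref{con:sep} holds if and only if $\chi_0=0$ along every regular sequence. Also, $\chi_0\ge m$ by \eqref{eq:m}.

(a) The letters $B$ now occur independently, each with probability $p_B=1-\E f(W_1)$. Condition~\ref{con:marg} gives $p_B/p\to s^\beta$. Let $N_B$ be the number of letters $B$ in a block. The number of pairs $AB$ in its word has expectation $hp-n_{AA}-\pi_+$, and it is at most $\mathbf 1\{\text{mixed}\}+N_B(N_B-1)$. Since $\E N_B(N_B-1)\le(hp_B)^2\to\delta^2s^{2\beta}$, \eqref{eq:rates} gives $m_0+m_+\le m$. In the same way $m_0+m_-\le m$, so $m\le\chi_0\le2m$.

The left side of \eqref{eq:ind} is the probability that $\{1,\dots,n\}$ carries no letter. For $\delta=1/j$, it equals $v^j+o(1)$ by Lemma~\ref{lem:ind}(a). Letting $j\to\infty$ in \eqref{eq:rates} shows that it tends to $\exp(-s^\beta-\theta+m)$ along each regular sequence. Hence \eqref{eq:ind} holds if and only if $m$ always vanishes, which proves the equivalence.

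In any interval, the number of letters $A$ whose successor is a $B$ exceeds the number of letters $B$ by at most one. Taking expectations over long intervals gives $p(1-L_u(s))\le p_B$. Together with \eqref{eq:order},
\[
\frac{\theta s^\beta}{\theta+s^\beta}\le1-\E e^{-sT^*}\le s^\beta.
\]
So $1-\E e^{-sT^*}\sim s^\beta$ as $s\downarrow0$. For $\beta<1$, this is equivalent to the stated tail by Karamata's Tauberian theorem (Feller, 1971, Section XIII.5).

(b) The terms $W_j$ of $S_h+S_h^-$ with $|j|>r$ are jointly independent of $X_0$. Their sum is stochastically bounded by $S_{2h}$, so the stated condition implies Condition~\ref{con:sep}.

Conversely, suppose that $\PP_u(W_j>\epsilon b_u)\ge\zeta>0$ along a sequence, which we may take to be regular. The event ``$A$ at $i$ and $B$ at $i+j$'' then has probability at least $\zeta'p$, where $\zeta'=\zeta(1-e^{-s\epsilon})$. These events are independent if the indices $i$ are spaced $2r+1$ apart. Hence $\liminf_u\pi_{\rm mix}\ge1-\exp(-\zeta'\delta/(2r+1))$, and so $\chi_0\ge m>0$.\qed

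\subsection{Proof of Theorem~\ref{thm:rate} and Remark~\ref{rem:rate}}

Put $q=\theta p$, and let $C$ denote constants independent of $u$, $t$ and $j$. We have $F^*(t)=1-E_\beta(-qt^\beta)$ for $t\ge0$, where $E_\beta(x)=\sum_{j\ge0}x^j/\Gamma(1+j\beta)$. The function $x\mapsto E_\beta(-x)$ is completely monotone (Pollard, 1948). Hence $F^*$ is concave on $[0,\infty)$, and
\begin{equation}\label{eq:Fstar}
F^*(t)\le\frac{qt^\beta}{\Gamma(1+\beta)},\quad\text{with asymptotic equality as }qt^\beta\to0.
\end{equation}
In particular, the increments of $F^*$ over intervals of a fixed length are uniformly $O(p)$.

\medskip\noindent\emph{Step 1: geometric sums.}
This step is a standard Fourier argument. Let $\nu$ be independent of $(W_i)$ with $\PP(\nu>j)=(1-q)^j$ for $j\ge0$, and put $g(t)=\PP(S_\nu\le t)-F^*(t)$. By \eqref{eq:W},
\[
\Lambda(z):=\frac1{\E e^{-zW_1}}-1=z^\beta-\gamma z^{\beta(1+\rho)}+o(|z|^{\beta(1+\rho)}).
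\]
The Laplace transforms of $S_\nu$ and $F^*$ are $q/(q+\Lambda(z))$ and $q/(q+z^\beta)$. For $z=-\mathrm i\xi$ we have $\operatorname{Re}z^\beta=|\xi|^\beta\cos(\pi\beta/2)$. So there is a $\xi_0>0$ such that the two characteristic functions differ by at most
\[
\frac{Cq|\xi|^{\beta(1+\rho)}}{(q+|\xi|^\beta)^2}\qquad\text{for }|\xi|\le\xi_0.
\]
For c.d.f.s $F_1,F_2$ with characteristic functions $\varphi_1,\varphi_2$, the smoothing inequality (Petrov, 1975, Chapter V, Theorem 1) gives, with an absolute constant,
\[
\sup_t|F_1(t)-F_2(t)|\le C\int_{-\xi_0}^{\xi_0}\frac{|\varphi_1(\xi)-\varphi_2(\xi)|}{|\xi|}\,\mathrm d\xi+C\sup_t\big(F_2(t+1/\xi_0)-F_2(t)\big).
\]
Taking $F_2=F^*$ and substituting $y=|\xi|^\beta$, we obtain
\begin{equation}\label{eq:g}
\sup_t|g(t)|\le C\int_0^\infty\frac{qy^\rho}{(q+y)^2}\,\mathrm dy+O(p)=O(p^\rho).
\end{equation}

\medskip\noindent\emph{Step 2: times within clusters.}
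Let $N(t)=\#\{j\ge1\mid S_j\le t\}$, so that $T(u)>t$ if and only if $\tau>N(t)$. By independence and \eqref{eq:X}, uniformly in $t\in\mathbb R$,
\[
\PP_u(T(u)>t)=\theta\,\PP(S_\nu>t)+D(t)+O(p),
\]
where
\[
D(t):=\E d_{N(t)}=\sum_{j\ge1}(d_{j-1}-d_j)\,\PP(S_j>t).
\]
Thus, uniformly in $t>0$,
\begin{equation}\label{eq:err}
\tilde F_u(t)-F(t)=\theta g(t-1)-D(t-1)+O(p).
\end{equation}
Karamata's Tauberian theorem gives $\PP(S_j>t)\sim jt^{-\beta}/\Gamma(1-\beta)$ for each $j$. For $t\ge1$, we also have $\PP(S_j>t)\le2j(1-\E e^{-W_1/t})\le Cjt^{-\beta}$. Since $\sum_jj(d_{j-1}-d_j)=\mu$ and $D\le1$, dominated convergence yields
\begin{equation}\label{eq:D}
\lim_{t\to\infty}t^\beta D(t-1)=\frac{\mu}{\Gamma(1-\beta)},\qquad D(t-1)\le Ct^{-\beta}\quad\text{for all }t>0.
\end{equation}

\medskip\noindent\emph{Step 3: the exponent $3/2$.}
The function that is squared in $\CM(u)$ equals $\max\{\tilde F_u-F,\,-\theta F^*\}$. By \eqref{eq:g}, \eqref{eq:err} and the triangle inequality in $L^2(\mathrm dF^*)$,
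\begin{equation}\label{eq:CM}
\sqrt{\CM(u)}=\sqrt{I_u}+O(p^\rho),\qquad I_u:=\int_0^\infty\min\Big\{\frac{D(t-1)}\theta,\,F^*(t)\Big\}^2\mathrm dF^*(t).
\end{equation}
Substitute $F^*(t)=y\sqrt p$. For fixed $y>0$, \eqref{eq:Fstar} gives $t^\beta\sim\Gamma(1+\beta)\,y/(\theta\sqrt p)\to\infty$. By \eqref{eq:D},
\[
\frac{D(t-1)}{\theta\sqrt p}\to\frac{\mu'}y,\qquad\mu':=\frac{\mu}{\Gamma(1+\beta)\Gamma(1-\beta)}=\mu\,\frac{\sin\pi\beta}{\pi\beta}.
\]
The inequalities in \eqref{eq:Fstar} and \eqref{eq:D} bound the left side by $C/y$. Dominated convergence now gives
\[
p^{-3/2}I_u\to\int_0^\infty\min\{\mu'/y,\,y\}^2\,\mathrm dy=\tfrac43(\mu')^{3/2}.
\]
With \eqref{eq:CM}, this proves (a) and the upper bound in (b).

\medskip\noindent\emph{Step 4: the lower bound in (b).}
Put $\sigma=q^{-1/\beta}$. Then
\[
\int_0^\infty e^{-x}g(\sigma x)\,\mathrm dx=\frac q{q+\Lambda(1/\sigma)}-\frac12\sim\frac{\gamma q^\rho}4.
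\]
By \eqref{eq:g}, there are fixed $0<x_0<x_1<\infty$ such that $\int_{x_0}^{x_1}|g(\sigma x)|\,\mathrm dx\ge|\gamma|q^\rho/8$ for small $q$. Consider $t=\sigma x+1$ with $x\in[x_0,x_1]$. By \eqref{eq:err} and \eqref{eq:D}, $\tilde F_u(t)-F(t)=\theta g(\sigma x)+O(p)$, which tends to zero uniformly. On this range $F^*(t)$ is bounded away from zero, so the truncation at $1-\theta$ is eventually inactive. The density of $F^*$ is at least $1/(C\sigma)$ there. The Cauchy-Schwarz inequality gives $\CM(u)\ge p^{2\rho}/C$.\qed

\begin{proof}[Proof of Remark~\ref{rem:rate}]
Let $X_{i+1}=\max\{(1-\theta)X_i,\theta Z_{i+1}\}$ be stationary, with i.i.d.\ unit Fr\'echet variables $Z_i$. Then $p=1-e^{-1/u}$, and for $j\ge1$,
\[
\PP_u(\tau>j)=\frac{(1-p)^{1-\theta}-(1-p)}p\,(1-p)^{\theta j}=\theta(1-\theta p)^j+O(p)
\]
uniformly in $j$. So \eqref{eq:X} holds with $d_0=1-\theta$ and $d_j=0$ for $j\ge1$.

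For $r$-dependent magnitudes, put $v_j=\PP(M_j\le u)$. Ignoring the indices $r+1,\dots,2r$ shows that $|\PP_u(\tau>j)-\PP_u(\tau>r)\,v_j|\le3rp$ for $j\ge r$. For these $j$, uniformly,
\[
v_{j+1}=v_j-p\,\PP_u(\tau>j)=(1-\theta p)v_j+O(p^2).
\]
Iteration gives $v_j=(1-\theta p)^j+O(p)$ uniformly in $j$, and \eqref{eq:X} follows.

The stable and Mittag-Leffler transforms are both $1-z^\beta+O(|z|^{2\beta})$. For \eqref{eq:pareto}, put $t_0=\Gamma(1-\beta)^{-1/\beta}$. Then
\[
1-\E e^{-zW_1}=z^\beta-\int_0^{t_0}(1-e^{-zt})\,\beta t_0^\beta t^{-\beta-1}\,\mathrm dt=z^\beta-\frac{\beta t_0}{1-\beta}\,z+O(|z|^2).
\]
For $\beta>1/2$, this is \eqref{eq:W} with $\rho=(1-\beta)/\beta$ and $\gamma>0$. For $\beta\le1/2$, it is \eqref{eq:W} with $\gamma=0$ and any $\rho<1$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, C. W. and Turkman, K. F. (1991). The joint limiting distribution of sums and maxima of stationary sequences. \emph{Journal of Applied Probability} 28, 33--44.

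Anderson, K. K. (1987). Limit theorems for general shock models with infinite mean intershock times. \emph{Journal of Applied Probability} 24, 449--456.

Bansard-Tresse, D. (2024). The fractional Poisson process and other limit point processes for rare events in infinite ergodic theory. arXiv:2411.19337.

Bansard-Tresse, D. (2025). Recurrence to rare events for all points in countable Markov shifts. arXiv:2512.13536.

Basrak, B. and \v{S}poljari\'c, D. (2016). On randomly spaced observations and continuous time random walks. \emph{Journal of Applied Probability} 53. arXiv:1507.00191.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Ferro, C. A. T. and Segers, J. (2003). Inference for clusters of extreme values. \emph{Journal of the Royal Statistical Society, Series B} 65, 545--556.

Haydn, N., Lacroix, Y. and Vaienti, S. (2005). Hitting and return times in ergodic dynamical systems. \emph{Annals of Probability} 33, 2043--2050.

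Hees, K., Nayak, S. and Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. \emph{Computational Statistics \& Data Analysis} 155. arXiv:1802.05218.

Hees, K. and Scheffler, H.-P. (2018). Coupled continuous time random maxima. \emph{Extremes} 21. Cited from arXiv:1702.00225.

Hsing, T., H\"usler, J. and Leadbetter, M. R. (1988). On the exceedance point process for a stationary sequence. \emph{Probability Theory and Related Fields} 78, 97--112.

Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 65, 291--306.

Mathieu, C., Mendel, M., Hees, K. and Fried, R. (2023). Models for temporal clustering of extreme events with applications to mid-latitude winter cyclones. arXiv:2308.14625.

Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

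Pollard, H. (1948). The completely monotonic character of the Mittag-Leffler function $E_a(-x)$. \emph{Bulletin of the American Mathematical Society} 54, 1115--1116.

Rechberger, S. and Zweim\"uller, R. (2020). Return- and hitting-time distributions of small sets in infinite measure preserving systems. \emph{Ergodic Theory and Dynamical Systems} 40. arXiv:1503.05175.

Runnenburg, J. Th. (1965). On the use of the method of collective marks in queueing theory. In \emph{Proceedings of the Symposium on Congestion Theory}. University of North Carolina Press.

Shanthikumar, J. G. and Sumita, U. (1983). General shock models associated with correlated renewal sequences. \emph{Journal of Applied Probability} 20, 600--614.

\endgroup
\end{document}
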